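# A Sharp Gaussian Bound for the Resampling Frequencies of Low-Influence Algorithms, with Application to Group Identification in Multivariable Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariable Mendelian randomization (MVMR) analysis of highly correlated exposures can be checked by rerunning it on perturbed data and counting how often each finding recurs. Classical resampling theory does not calibrate these counts, because the algorithms are nonsmooth and need not have a limiting distribution. We consider independent observations and any algorithm whose resampling frequency no single observation moves appreciably. We prove that, on the probit scale, the frequency is asymptotically no more dispersed than that of a one-sided test for a sample mean. The bound is sharp, holds in every dimension, and covers subsampling and the bootstrap. It follows that the nominal 95% half-sampling percentile interval, padded by an amount that dominates the influence of one observation, covers the median of the half-sample estimator with asymptotic probability at least 94.96%. For the bootstrap, the corresponding worst-case coverage lies between 86.3% and 86.6%. Without the influence condition we obtain a weaker bound for independent half-sampling, optimal up to a logarithmic factor. In MVMR, the results calibrate the stability of selected exposure groups without a condition on instrument strength.

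## 1 Introduction

MVMR estimates the direct effects of several exposures from their associations with genetic variants (SNPs). When the exposures are nearly collinear, the instruments cannot separate these effects. Wu, Davies and Ye [1] proposed MVMR-PACS, which merges such exposures into signal-groups, and used data thinning [2] to separate selection from inference. Their theory requires an instrument strength parameter to diverge. In their application its estimate is −24.3. They suggest judging the groups by their stability across thinning runs or bootstrap resamples, and they note that there is little guidance on how to summarize repeated runs.

The same practice underlies bootstrap support in phylogenetics [3] and stability selection [4]. All runs share one dataset, so a feature of the noise can recur in every run. The question is how much agreement among runs says about an independent replication of the study.

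Several theories give partial answers.

- Half-sampling is exact for location estimators under symmetric errors [6] and consistent for asymptotically linear statistics [7].
- Subsampling a vanishing fraction of the data requires a limiting distribution and its rate [8]. Bootstrap theory beyond normality uses higher-order smoothness conditions [9].
- The Efron–Stein inequality [10] applies to every square-integrable statistic, but it controls an expected variance and not coverage.
- The HulC [11] needs only control of median bias. It uses five or six disjoint batches at the 95% level and is wider than the full-data interval.
- Without shape assumptions, the bound of Shah and Samworth [5] never falls below 1/4 for a finding made with probability 1/2. Concentration of bagged frequencies is studied in [12].

Work on combining sample splits assumes a limiting law for the aggregate [13] or convergence of the fitted model [14]. Black-box post-selection bounds require a known bound on the information leaked by selection [15, 16].

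Here we show that one condition is enough for independent data: no single observation should have much influence on the frequency. Under this condition the sample mean is the least favourable statistic. The result can be read as a version of the Efron–Stein inequality for quantiles, with the exact Gaussian constant.

For Gaussian thinning, our main inequality is a known consequence of Gaussian isoperimetry [17, 18], and its convex-order corollary is Borell's theorem [19]. For independent retention on a fixed finite alphabet, that corollary can also be derived from the invariance principle [20, 21]. Our contribution is the comparison of quantiles on arbitrary sample spaces, for subsampling and the bootstrap, with a polynomial remainder. Convex order alone would double the error bound for percentile intervals. The proof uses Bobkov's tensorization [22] with a cubic remainder, a device also used in [23]. It also uses a sharp form of the stability bound for bagging [24], obtained as in the level-one inequality of [25].

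## 2 Results

### 2.1 Overview

A run retains on average a fraction $\epsilon$ of the data and applies an algorithm to that part alone. A *finding* is any statement about the output, for example that two exposures share a signal-group. Its *frequency* $\pi$ is the probability of the finding over runs on the observed data. Its *replication probability* $w$ is the probability of the finding in one run on a fresh dataset. The analyst can compute $\pi$ and wants to know $w$.

Let $\Phi$ be the standard normal distribution function and $N\sim N(0,1)$. If the finding is that a sample mean exceeds a threshold, the limiting frequency is
$$
\pi_w=\Phi\left(\frac{\Phi^{-1}(w)+\sqrt\epsilon\,N}{\sqrt{1-\epsilon}}\right). \tag{1}
$$
Theorem 1 states that, for independent observations and any finding with vanishing influence, the quantiles of $\Phi^{-1}(\pi)$ are asymptotically no farther apart than those of $\Phi^{-1}(\pi_w)$.

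Sections 2.2–2.4 describe the consequences. Under subsampling or the bootstrap they are asymptotic and require vanishing influence. Under Gaussian thinning with known covariance they hold in finite samples for every algorithm applied to the selection fold. This includes MVMR-PACS with its adaptive weights and cross-validation. Formal statements are in Methods.

### 2.2 What a frequency certifies

Theorem 2 turns a frequency into a test on $w$ (Table 1). A finding seen in half of the runs may replicate only about one time in ten. A frequency of about 95% is needed to conclude that it is more likely than not to recur.

**Table 1.** Replication probabilities rejected at the 5% level when $\epsilon=1/2$.

| Frequency at least | 0.50 | 0.80 | 0.95 | 0.99 |
|---|---|---|---|---|
| Rejects $w$ at most | 0.09 | 0.27 | 0.49 | 0.68 |

### 2.3 Percentile intervals

Let $T$ be the estimate from one run, and let $\theta$ be its median over datasets and runs. More generally, $\theta$ may be any parameter for which $T$ is asymptotically median-unbiased. We pad each interval by an amount $h$ that is large relative to the effect of one observation on $T$. If that effect is of smaller order than the spread of the runs, the padding can be chosen negligible too. Table 2 follows from Theorem 3 and Proposition 1.

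**Table 2.** Asymptotic coverage of $\theta$ by padded intervals.

| Interval | Guaranteed coverage | Attained in an example |
|---|---|---|
| Range of 39 half-sample estimates | 95% | 95% |
| Half-sample percentiles 2.5 and 97.5 | 94.96% | 95% |
| Bootstrap percentiles 2.5 and 97.5 | 86.3% | 86.5% |

No linear expansion, limiting distribution, rate of convergence or variance estimate is needed. For the sample mean, the half-sample percentile interval is asymptotically the usual full-data interval. The bootstrap does worse because a resample contains about 63% of the distinct observations.

### 2.4 Inference on signal-groups

Theorem 4 has two parts, both for $\epsilon=1/2$.

First, a very stable grouping needs almost no correction for selection. Suppose that every fixed grouping has a full-data 95% confidence set for its own estimand. Report this set whenever the grouping has frequency at least 99%. The probability of reporting a set that misses is at most 5.2%.

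Second, causal coverage does not require consistent selection. Suppose that one run finds the true grouping with probability at least $w$. Then $R$ runs all miss it with probability at most $E(1-\pi_w)^R$. The union of the confidence sets of the observed groupings loses at most this much coverage, provided that the set for the true grouping is valid.

In the simulations of [1], a single run found the true grouping in 13.2%, 34.2% and 44.2% of datasets, depending on sample size. With these values of $w$, the bound says that 100 Gaussian thinning runs contain it with probability at least 80%, 96% and 98%.

### 2.5 Algorithms with influential observations

The influence condition cannot be dropped, but stability still has a meaning without it. Suppose that independent observations are each retained independently with probability 1/2. For every algorithm with finitely many outputs, there is one non-random output such that the probability of any other reaching frequency $1-\delta$ is at most $4\sqrt\delta$ (Theorem 5).

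## 3 Discussion

Resampling is usually justified by showing that it estimates a sampling distribution consistently. Our results use a comparison that does not need consistency. Among findings with vanishing influence, none has a more variable frequency than a threshold on a mean.

The results have several limitations. First, replicability is not causal validity. A biased estimator can be stable, and the intervals of Section 2.3 then cover its median and may miss the causal effect. Causal conclusions require small median bias, or a lower bound on the probability of finding the true grouping.

Second, $w$ and $\theta$ refer to the algorithm run on a fraction $\epsilon$ of the information. Tuning must be repeated within each run. Findings that use both thinning folds, such as the significance calls in the heatmap of [1], are not covered.

Third, the influence condition is an expectation over datasets. One dataset cannot confirm it, because rare influential observations may be absent. Proposition 2 gives a sufficient condition for a class of penalized MVMR estimators.

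Fourth, the remainder in Theorem 1 has not been optimized and is not a practical finite-sample correction. The numbers above are evaluations of formulas. We report no simulations or data analysis.

## 4 Methods

### 4.1 Resampling schemes

Runs are independent and identically distributed given the data $O$. We consider two settings.

**Assumption 1 (resampling).** The data $O=(O_1,\dots,O_p)$ have independent components with values in arbitrary measurable spaces. A run draws $(J,\omega)$ independently of $O$, where $J\subseteq\{1,\dots,p\}$ and $\omega$ is auxiliary randomness. Its output is a measurable function of $(J,\omega,(O_j)_{j\in J})$. The law of $J$ is permutation invariant, and $E|J|=\epsilon p$ with $0<\epsilon<1$. For $B\sim\mathrm{Bin}(p,\epsilon)$ and every convex $g$, $Eg(|J|)\le Eg(B)$.

The assumption covers three schemes:

1. independent retention of each observation with probability $\epsilon$;
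2. a simple random sample of size $\epsilon p$;
3. the bootstrap, where $J$ is the set of distinct indices drawn and $\omega$ records the draws.

For the bootstrap, $\epsilon=1-(1-1/p)^p\to1-e^{-1}$. Its inclusion indicators are negatively associated [27], and a sum of negatively associated variables is smaller in convex order than the sum of independent copies [28]. In MVMR, $O_j$ holds the summary statistics of SNP $j$. The $O_j$ need not be identically distributed.

**Assumption 2 (Gaussian thinning).** The data are $O\sim N(m,\Omega)$ with $\Omega$ known. The output of a run is a measurable, possibly randomized, function of
$$
\epsilon O+\sqrt{\epsilon(1-\epsilon)}\,\Omega^{1/2}Z,
$$
where $0<\epsilon<1$ and $Z$ is an independent standard normal vector.

In both settings, write $L=\sqrt{\epsilon/(1-\epsilon)}$.

### 4.2 Frequency and influence

A finding is an output $f$ with values in $[0,1]$. Put $\pi=E(f\mid O)$ and $w=Ef$. Under Assumption 1, define
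$$
D_j=\pi-E(f\mid O,\,j\notin J),\qquad \kappa=E\max_j|D_j|.
$$
We call $\kappa$ the *influence*. It is the expected largest change in frequency caused by excluding one observation.

For a real output $T$ and $h>0$, define
$$
\iota(h)=E\max_j\sup_g\big|E\{g(T)\mid O,\,j\in J\}-E\{g(T)\mid O,\,j\notin J\}\big|,
$$
where $g$ ranges over the $(1/h)$-Lipschitz functions from $\mathbb R$ to $[0,1]$. If $(T_j^+,T_j^-)$ is any coupling of the two conditional laws of $T$, then
$$
\iota(h)\le E\min\Big\{1,\ h^{-1}\max_jE\big(|T_j^+-T_j^-|\,\big|\,O\big)\Big\}. \tag{2}
$$
Under Assumption 2 we set $\kappa=\iota(h)=0$ and allow $h=0$.

A *regular sequence* is a sequence of problems whose retention fractions converge to some $\epsilon\in(0,1)$, and which either all satisfy Assumption 1 with $p\to\infty$ or all satisfy Assumption 2. The sample spaces, distributions, algorithms, targets and paddings may change along the sequence. A constant sequence under Assumption 2 is regular, so the limit statements below are finite-sample statements for Gaussian thinning.

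### 4.3 Theoretical analysis

**Theorem 1 (Gaussian bound).** *Fix $0<\lambda<1/2$. Under Assumption 1, let $\epsilon,s,t\in[\lambda,1-\lambda]$ with $s<t$. If $P(\pi\le s)\ge a\ge\lambda$ and $P(\pi\ge t)\ge b\ge\lambda$, then*
$$
\Phi^{-1}(t)-\Phi^{-1}(s)\le L\{\Phi^{-1}(1-b)-\Phi^{-1}(a)\}+C_\lambda(\kappa+p^{-1/2})^{1/8}, \tag{3}
$$
*where $C_\lambda$ depends only on $\lambda$. Under Assumption 2, (3) holds without the remainder.*

**Theorem 2 (Calibration).** *Consider a regular sequence with $\kappa\to0$.*

1. *If $w\to w_0$, then $\limsup Eg(\pi)\le Eg(\pi_{w_0})$ for every convex $g\in C^1[0,1]$.*
2. *If $b,t\in(0,1)$ satisfy*
$$
\Phi\{\sqrt{1-\epsilon}\,\Phi^{-1}(t)+\sqrt\epsilon\,\Phi^{-1}(b)\}-b(1-t)>\limsup w, \tag{4}
$$
*then $\limsup P(\pi\ge t)\le b$.*

Table 1 evaluates the left side of (4) at $b=0.05$ and rounds down.

**Theorem 3 (Percentile intervals).** *Consider a regular sequence with a real output $T$, a padding $h$ and a non-random target $\theta$. Suppose that $\iota(h)\to0$ and*
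$$
\limsup\max\{P(T>\theta),P(T<\theta)\}\le1/2.
$$

1. *If $\epsilon=1/2$ and $T_1,\dots,T_R$ come from a fixed number of runs, then*
$$
\liminf P\big(\min_rT_r-h\le\theta\le\max_rT_r+h\big)\ge1-\frac2{R+1}.
$$
2. *Let $0<\alpha<1/2$, and let $q_\alpha$ denote an $\alpha$-quantile of $T$ given $O$. If the left side of (4) exceeds $1/2$ at $t=1-\alpha$, then*
$$
\liminf P(q_\alpha-h\le\theta\le q_{1-\alpha}+h)\ge1-2b.
$$

For $\alpha=0.025$, one may take $b=0.0252$ when $\epsilon=1/2$, and $b=0.0685$ when $\epsilon=1-e^{-1}$.

**Proposition 1 (Sharpness).** *Take a regular sequence using any one of the three schemes of Section 4.1. Let the $O_j$ be independent $N(0,1)$, $T=(\epsilon p)^{-1/2}\sum_{j\in J}O_j$, $h=p^{-1/4}$ and $\theta=0$. Then $\iota(h)\to0$. For each $c$, the frequency of $f=\min\{1,(T-c)_+/h\}$ converges in law to $\pi_{\Phi(-c)}$. Equality therefore holds in the limit in (3), Theorem 2(1) and Theorem 3(1). The coverage in Theorem 3(2) tends to $1-2\Phi\{\Phi^{-1}(\alpha)/L\}$.*

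Now let the output be a grouping $\hat G$ from a finite set, and write $\pi_G=P(\hat G=G\mid O)$. For each $G$, let $\mathcal E_G$ be the event that its full-data confidence set misses its estimand.

**Theorem 4 (Signal-groups).** *Consider a regular sequence with $\epsilon=1/2$. Suppose that $\kappa\to0$ uniformly over the findings $1\{\hat G\in\mathcal M\}$, where $\mathcal M$ is any non-random set of groupings. Fix $0<\tau<1/2$.*

1. *If $\max_GP(\mathcal E_G)\le\tau+o(1)$ and $1-\tau\le q<1$, then*
$$
\limsup P(\pi_G\ge q\text{ and }\mathcal E_G\text{ occurs, for some }G)\le\tau+\Phi\{-\Phi^{-1}(\tau)-2\Phi^{-1}(q)\}.
$$
2. *Let $G^*$ be the true grouping, whose estimand is the causal effect vector $\beta^*$. Suppose that $P(\mathcal E_{G^*})\le\tau+o(1)$ and $\liminf P(\hat G=G^*)\ge w_0$. For fixed $R$, the union of the confidence sets of the groupings from $R$ runs covers $\beta^*$ with probability at least $1-\tau-E(1-\pi_{w_0})^R-o(1)$.*

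Taking a union over candidate models generated by simulated noise is also the idea of repro samples [26]. Here the number of runs does not depend on the dimension, except through $w_0$.

**Theorem 5 (No influence condition).** *Under Assumption 1 with independent retention and $\epsilon=1/2$, the following hold.*

1. *For every finding and $0\le s\le t\le1$,*
$$
P(\pi\le s)\,P(\pi\ge t)\le\big\{\sqrt{st}+\sqrt{(1-s)(1-t)}\big\}^2.
$$
*In particular, $P(\pi\le\delta)P(\pi\ge1-\delta)\le4\delta$ for $0<\delta<1/2$.*
2. *For every finite-valued output $\hat G$ and $0<\delta<1/2$, there is a non-random $G^\circ$ such that $P(\pi_G\ge1-\delta\text{ for some }G\ne G^\circ)\le4\sqrt\delta$.*
3. *For $\delta=2^{-k}$ with integer $k\ge2$, there are data distributions and findings with $\liminf_{p\to\infty}P(\pi\le\delta)P(\pi\ge1-\delta)\ge\delta/(e\sqrt k)$.*

With vanishing influence, (3) and the log-concavity of $\Phi$ bound the same product by $\delta^2+o(1)$. Part 3 therefore shows that Theorem 1 fails without an influence term.

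### 4.4 Penalized MVMR estimators

For SNP $j$, let $\hat\gamma_j\in\mathbb R^K$ and $\hat\Gamma_j$ be the estimated exposure and outcome associations, with reported variances $\Sigma_{Xj}$ and $\sigma_{Yj}^2$. Put
$$
A_j=(\hat\gamma_j\hat\gamma_j^T-\Sigma_{Xj})/\sigma_{Yj}^2,\qquad c_j=\hat\gamma_j\hat\Gamma_j/\sigma_{Yj}^2.
$$
Let $\hat\beta_J$ minimize
$$
\tfrac12\beta^T\Big\{\Big(\sum_{j\in J}A_j\Big)_++\nu I\Big\}\beta-\beta^T\sum_{j\in J}c_j+\mathrm{pen}(\beta)
\quad\text{over }\|\beta\|\le M.
$$
Here $\nu,M>0$ are non-random, $(\cdot)_+$ sets negative eigenvalues to zero, and $\mathrm{pen}$ is a fixed finite convex function, such as a PACS penalty with fixed weights. This estimator differs from MVMR-PACS in its projection, ridge term, norm constraint and fixed weights.

**Proposition 2.** *Under Assumption 1 with independent retention, for any unit vector $u$ and $T=u^T\hat\beta_J$,*
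$$
\iota(h)\le\frac{E\max_j\big(M\|A_j\|_F+\|c_j\|\big)}{\nu h}.
$$

For example, suppose that $K$ and $M$ are fixed, and that the entries of $\hat\gamma_j/\sigma_{Yj}$ and $\hat\Gamma_j/\sigma_{Yj}$ have bounded sub-Gaussian norms. Suppose also that $\Sigma_{Xj}/\sigma_{Yj}^2$ is bounded. The numerator is then $O(\log p)$. With $\nu$ of order $\sqrt p$, Theorem 3 applies to the median of $T$ whenever $h\sqrt p/\log p\to\infty$. The true SNP–exposure matrix may have any rank.

---

# Supplement: Proofs

## S1 Notation and cited results

Let $\phi=\Phi'$ and $U=\phi\circ\Phi^{-1}$, with $U(0)=U(1)=0$. Then
$$
U'=-\Phi^{-1},\qquad U''=-1/U,\qquad(\Phi^{-1})'=1/U.
$$
The function $U$ is concave and symmetric about $1/2$, so $|U(x)-U(y)|\le U(|x-y|)$. For any random variable $f\in[0,1]$ defined jointly with $N\sim N(0,1)$,
$$
E(fN)\le U(Ef). \tag{S1}
$$
Indeed, for a given $Ef$ the left side is maximized by the indicator of an upper tail of $N$.

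We use three published results.

- **Martingale coupling [29].** If $V$ is smaller than $B$ in convex order, they can be coupled so that $E(B\mid V)=V$.
- **Mean central limit theorem [30].** If $Y_j$ are independent and centred with total variance one, their sum can be coupled with $N$ so that $E|\sum_jY_j-N|\le\sum_jE|Y_j|^3$.
- **Gaussian isoperimetry [17].** Two disjoint Borel sets with standard Gaussian measures at least $a>0$ and $b>0$ are at distance at most $\Phi^{-1}(1-b)-\Phi^{-1}(a)$.

Below, $\|\cdot\|$ is the Euclidean norm. Constants $C$ depend at most on $\lambda$.

## S2 Two lemmas

**Lemma S1.** *Under Assumption 1 with $\epsilon\in[\lambda,1-\lambda]$, for every value of $O$,*
$$
\|D\|\le L\,U(\pi)+C\big(\|D\|_\infty^{1/2}+p^{-1/4}\big).
$$
*In particular, $\|D\|\le C$.*

*Proof.* Fix $O$. After averaging over $\omega$ given $J$, we may regard $f$ as a function of $J$. Put $\xi_j=(1\{j\in J\}-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$. Then
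$$
D_j=\epsilon\{E(f\mid j\in J)-E(f\mid j\notin J)\}=L\,E(f\xi_j). \tag{S2}
$$
Assume $D\ne0$. With $v=D/\|D\|$ and $S=\sum_jv_j\xi_j$, we have $\|D\|=L\,E(fS)$.

Couple $|J|$ with $B\sim\mathrm{Bin}(p,\epsilon)$ so that $E(B\mid|J|)=|J|$. Draw an independent uniform permutation. Realize $J$ as its first $|J|$ entries, and let $J'$ be its first $B$ entries. Then $J'$ has independent inclusion indicators. Define $S'$ as $S$ with $J'$ in place of $J$, and put $\bar v=p^{-1}\sum_jv_j$. We have
$$
\sqrt{\epsilon(1-\epsilon)}\,(S'-S)=\bar v\,(B-|J|)+\operatorname{sign}(B-|J|)\sum_{j\in J\triangle J'}(v_j-\bar v). \tag{S3}
$$
The first term has mean zero given $J$, so its product with $f$ has mean zero. Given the two sizes, $J\triangle J'$ is a simple random sample. The second term therefore has second moment at most $p^{-1}E\big|B-|J|\big|$. This is at most $p^{-1/2}$, because $E(B-|J|)^2\le\operatorname{var}(B)\le p$. Hence
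$$
E(fS)\le E(fS')+Cp^{-1/4}.
$$

By the mean central limit theorem, on an enlarged probability space there is a standard normal $N$ with
$$
E|S'-N|\le C\sum_j|v_j|^3\le C\|D\|_\infty/\|D\|.
$$
Together with (S1), this gives
$$
\|D\|\le L\,U(\pi)+Cp^{-1/4}+C\|D\|_\infty/\|D\|.
$$
For $x>0$ and $y,z\ge0$, the inequality $x\le y+z/x$ implies $x\le y+\sqrt z$. This proves the first claim. The second follows from $\|D\|_\infty\le1$. ∎

The next lemma extends Bobkov's inequality, with a remainder, to arbitrary product spaces. Its differences are evaluated at the observed data, which is the form that Lemma S1 controls.

**Lemma S2.** *Let $F,F_1,\dots,F_p$ be $[0,1]$-valued functions of independent variables $O_1,\dots,O_p$, where $F_j$ does not depend on $O_j$. Put $\Delta_j=F-F_j$ and $\Lambda=\sum_jE|\Delta_j|^3$. Then, with an absolute constant $C$,*
$$
U(EF)\le E\sqrt{U(F)^2+\|\Delta\|^2}+C\Lambda^{1/4}.
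$$

*Proof.* First suppose that all the functions take values in $[\delta,1-\delta]$, where $0<\delta\le1/4$. Put $\ell=\log(1/\delta)$. On this interval $U\ge\delta/2$ and $|U'|\le\sqrt{2\ell}$.

*One variable.* Fix $c\in[\delta,1-\delta]$ and let $Q(x)=\{U(x)^2+(x-c)^2\}^{1/2}$. Differentiating $Q^2$ and using $UU''=-1$ gives
$$
QQ'=UU'+x-c,\qquad QQ''=U'^2-Q'^2,\qquad QQ'''=-2U'/U-3Q'Q''.
$$
Thus $Q(c)=U(c)$, $Q'(c)=U'(c)$ and $Q''(c)=0$. Since $Q\ge U$ and $Q'^2\le1+U'^2$, we also have $|Q'''|\le A:=C\ell^{3/2}\delta^{-2}$ on the interval. For any random variable $Y\in[\delta,1-\delta]$, Taylor's theorem and the concavity of $U$ give
$$
EQ(Y)\ge U(c)+U'(c)(EY-c)-A\,E|Y-c|^3\ge U(EY)-A\,E|Y-c|^3. \tag{S4}
$$

*Tensorization.* Let $E_k$ denote expectation given $O_1,\dots,O_k$, and put
$$
\Psi_k=\Big\{U(E_kF)^2+\sum_{j\le k}(E_k\Delta_j)^2\Big\}^{1/2}.
$$
Conditionally on $O_1,\dots,O_{k-1}$, apply (S4) with $Y=E_kF$ and $c=E_kF_k$. This is allowed because $E_kF_k=E_{k-1}F_k$ by independence. Here $Y-c=E_k\Delta_k$, so conditional Jensen's inequality gives
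$$
E_{k-1}Q(Y)\ge U(E_{k-1}F)-A\,E_{k-1}|\Delta_k|^3.
$$
The variable $\Psi_k$ is the norm of $(Q(Y),E_k\Delta_1,\dots,E_k\Delta_{k-1})$. By convexity of the norm and the triangle inequality,
$$
E_{k-1}\Psi_k\ge\big\|(E_{k-1}Q(Y),E_{k-1}\Delta_1,\dots,E_{k-1}\Delta_{k-1})\big\|\ge\Psi_{k-1}-A\,E_{k-1}|\Delta_k|^3.
$$
Taking expectations and summing over $k$ yields $U(EF)\le E\Psi_p+A\Lambda$.

*General values.* Apply this bound to $\delta+(1-2\delta)F$ and $\delta+(1-2\delta)F_j$. The map shrinks each $|\Delta_j|$. It changes each of $U(F)$ and $U(EF)$ by at most $U(\delta)\le C\delta\sqrt\ell$. The total remainder is therefore at most
$$
C\big(\delta\sqrt\ell+\ell^{3/2}\delta^{-2}\Lambda\big).
$$
If $0<\Lambda\le1/64$, the choice $\delta=\Lambda^{1/3}$ bounds this by $C\Lambda^{1/4}$. If $\Lambda=0$, let $\delta\downarrow0$. If $\Lambda>1/64$, the lemma holds because $U$ is bounded. ∎

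## S3 Proof of Theorem 1

*Resampling.* Put $\eta=\kappa+p^{-1/2}$. Since $s<t$, we have $a+b\le1$, so the first term on the right of (3) is nonnegative. The left side is bounded in terms of $\lambda$. We may therefore assume that $\eta$ is smaller than a constant depending on $\lambda$. Set
$$
\sigma=\eta^{1/7},\qquad d=2\sigma\sqrt{\log(1/\sigma)}.
$$

For $u\in[\lambda,1-\lambda]$, let $\chi(x)=\Phi\{(u-x)/\sigma\}$ and $H(u)=E\chi(\pi)$. Then $H$ is increasing and $H'(u)=E|\chi'(\pi)|$. We apply Lemma S2 to
$$
F=\chi(\pi),\qquad F_j=\chi(\pi-D_j).
$$
The variable $\pi-D_j=E(f\mid O,\,j\notin J)$ does not depend on $O_j$, as required. Also $U(F)=\sigma|\chi'(\pi)|$.

Since $|\chi'|\le\sigma^{-1}$ and $\|D\|\le C$,
$$
\Lambda\le C\sigma^{-3}\kappa\le C\sigma^4.
$$
Taylor's theorem gives $|\Delta_j|\le|\chi'(\pi)||D_j|+\sigma^{-2}D_j^2$. By Lemma S1,
$$
E\|\Delta\|\le L\,E\{|\chi'(\pi)|U(\pi)\}+C\sigma^{-1}\eta^{1/2}+C\sigma^{-2}\eta.
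$$
The last two terms are at most $C\sigma$. Lemma S2 now gives
$$
U(H(u))\le\sigma H'(u)+L\,E\{|\chi'(\pi)|U(\pi)\}+C\sigma.
$$
If $|\pi-u|>d$, then $|\chi'(\pi)|\le\sigma$. If $|\pi-u|\le d$, concavity gives $U(\pi)\le U(u)+Cd$. Consequently,
$$
U(H(u))\le\{L\,U(u)+Cd\}H'(u)+Cd. \tag{S5}
$$

If $t-s\le2d$, the left side of (3) is at most $Cd\le C\eta^{1/8}$, and we are done. Otherwise, $\Phi(-d/\sigma)\le\sigma^2$ gives
$$
H(s+d)\ge a-\sigma^2,\qquad H(t-d)\le1-b+\sigma^2.
$$
On $[s+d,t-d]$, both $U(u)$ and $U(H(u))$ are therefore bounded below by a positive constant depending on $\lambda$. On this interval (S5) implies
$$
\frac1{U(u)}\le(1+Cd)\,L\,\frac{H'(u)}{U(H(u))}.
$$
Integrating and using $(\Phi^{-1})'=1/U$, we obtain
$$
\Phi^{-1}(t-d)-\Phi^{-1}(s+d)\le(1+Cd)\,L\,\{\Phi^{-1}(1-b+\sigma^2)-\Phi^{-1}(a-\sigma^2)\}.
$$
The function $\Phi^{-1}$ is bounded and Lipschitz on $[\lambda/2,1-\lambda/2]$. Hence (3) holds with remainder $Cd\le C\eta^{1/8}$.

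*Gaussian thinning.* Write $O=m+\Omega^{1/2}x$ with $x$ standard normal. Then $\pi(x)=Eg(Lx+Z)$ for some $[0,1]$-valued $g$. If $\pi$ is identically zero or one, the hypotheses cannot hold. Otherwise $0<\pi<1$ everywhere. We have $\nabla\pi(x)=L\,E\{g(Lx+Z)Z\}$, so (S1) gives $\|\nabla\pi\|\le L\,U(\pi)$. Thus $\Phi^{-1}(\pi)$ is $L$-Lipschitz. The sets $\{\pi\le s\}$ and $\{\pi\ge t\}$ are then at distance at least $\{\Phi^{-1}(t)-\Phi^{-1}(s)\}/L$, and Gaussian isoperimetry gives the claim. ∎

## S4 Proof of Theorem 2

Pass to a subsequence that attains the limit superior in question and along which $\pi$ converges in law to some $\pi_\infty\in[0,1]$. We claim that, for $0<s<t<1$,
$$
P(\pi_\infty\le s)\le\Phi\left[\Phi^{-1}\{P(\pi_\infty<t)\}-\frac{\Phi^{-1}(t)-\Phi^{-1}(s)}L\right]. \tag{S6}
$$
Put $a'=P(\pi_\infty\le s)$ and $b'=P(\pi_\infty\ge t)$. The claim is trivial if either is zero. Otherwise, for small $\delta>0$, the portmanteau theorem gives eventually
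$$
P(\pi\le s+\delta)\ge a'-\delta,\qquad P(\pi\ge t-\delta)\ge b'-\delta.
$$
Apply Theorem 1, pass to the limit, and let $\delta\downarrow0$. This proves (S6).

*Part 1.* We have $E\pi_\infty=E\pi_{w_0}=w_0$. The cases $w_0\in\{0,1\}$ are trivial. Otherwise let $H_\infty$ and $H_0$ be the distribution functions of $\pi_\infty$ and $\pi_{w_0}$. By (1), $\pi_{w_0}$ satisfies (S6) with equality. Hence $H_\infty(t)<H_0(t)$ implies $H_\infty(s)<H_0(s)$ for every $s\in(0,t)$.

It follows that, for some $t_0\in[0,1]$, the difference $H_\infty-H_0$ is negative on $(0,t_0)$ and nonnegative on $(t_0,1)$. Its integral is zero because the means agree. Therefore
$$
Eg(\pi_\infty)-Eg(\pi_{w_0})=-\int_0^1\{g'(u)-g'(t_0)\}\{H_\infty(u)-H_0(u)\}\,du\le0.
$$

*Part 2.* If the conclusion fails, the portmanteau theorem gives $P(\pi_\infty\ge t)\ge b$. Define
$$
\zeta=\Phi\big[\Phi^{-1}(t)+L\{N+\Phi^{-1}(b)\}\big].
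$$
Then $P(\zeta>t)=b$, and (S6) gives $P(\pi_\infty\le s)\le P(\zeta\le s)$ for $0<s<t$. Thus
$$
\limsup w\ge E\min(\pi_\infty,t)\ge E\min(\zeta,t)\ge E\zeta-b(1-t).
$$
Since $E\zeta=\Phi\{\sqrt{1-\epsilon}\,\Phi^{-1}(t)+\sqrt\epsilon\,\Phi^{-1}(b)\}$, this contradicts (4). ∎

## S5 Proofs of Theorem 3 and Proposition 1

*Theorem 3.* Take $f=\min\{1,(T-\theta)_+/h\}$, or $f=1\{T>\theta\}$ if $h=0$. By (S2), $\kappa\le\iota(h)\to0$. Also $w\le P(T>\theta)$, so $\limsup w\le1/2$.

If $\min_rT_r-h>\theta$, then $f=1$ in all $R$ runs. This event has probability at most $E\pi^R$. Along any subsequence with $w\to w_0\le1/2$, Theorem 2(1) gives
$$
\limsup E\pi^R\le E\pi_{w_0}^R\le E\pi_{1/2}^R=\frac1{R+1},
$$
because $\pi_{1/2}$ is uniform when $\epsilon=1/2$.

If $q_\alpha-h>\theta$, then $\pi\ge1-\alpha$. By Theorem 2(2), the probability of this event has limit superior at most $b$. Applying both arguments to $-T$ and $-\theta$ controls the other endpoint. ∎

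*Proposition 1.* We couple a run containing $j$ with one that excludes it.

- Under independent retention, delete $j$.
- Under simple random sampling, exchange $j$ for a uniformly chosen omitted index.
- Under the bootstrap, redraw each copy of $j$ from the other indices.

In each case the expected number of indices in which the retained sets differ is at most three. By (2),
$$
\iota(h)\le\frac{3E\max_j|O_j|}{h\sqrt{\epsilon p}}\to0.
$$

Put $W=p^{-1/2}\sum_jO_j\sim N(0,1)$ and $v=O/\|O\|$. Then
$$
T=\sqrt\epsilon\,W+\sqrt{1-\epsilon}\,\frac{\|O\|}{\sqrt p}\sum_jv_j\xi_j.
$$
Use the coupling (S3) with this $v$. Both terms tend to zero in probability, since $\bar v=O_P(p^{-1})$. Moreover $\|v\|_\infty\to0$ and $\|O\|/\sqrt p\to1$ in probability. By the mean central limit theorem, the conditional law of $T-\sqrt\epsilon\,W$ given $O$ converges in probability to $N(0,1-\epsilon)$. It follows that, in probability,
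$$
\pi-\Phi\Big(\frac{\sqrt\epsilon\,W-c}{\sqrt{1-\epsilon}}\Big)\to0,\qquad
q_\alpha-\sqrt\epsilon\,W\to\sqrt{1-\epsilon}\,\Phi^{-1}(\alpha).
$$
These limits give the claims about frequencies and percentiles. When $\epsilon=1/2$, the range misses zero with limiting probability $2E\Phi(W)^R=2/(R+1)$. ∎

## S6 Proof of Theorem 4

*Part 1.* Put $b_G=P(\pi_G\ge q)$. These events are disjoint because $q>1/2$, so $\sum_Gb_G\le1$. The probability to be bounded is at most $(1+o(1))\sum_G\min(\tau,b_G)$.

Start with one class for each grouping, and give each class $c$ the mass $b_c=\sum_{G\in c}b_G$. Merge any two classes whose total mass is at most $\tau$, and repeat until no such pair remains. Merging preserves $\sum_c\min(\tau,b_c)$. At the end at most one class has mass at most $\tau/2$, so there are at most $2/\tau+1$ classes.

Let $\pi_c$ be the frequency of the finding $\hat G\in c$. Then $P(\pi_c\ge q)\ge b_c$. Pass to a subsequence that attains the limit superior, has a constant number of classes, and along which every $b_c$ and the law of every $\pi_c$ converge. We keep the notation $b_c$ for the limits.

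Put $r=\Phi^{-1}(q)$. By (S6) with $s=1/2$, $t=q$ and $L=1$,
$$
\liminf P(\pi_c>1/2)\ge x_c:=\Phi\big[\Phi^{-1}\{\min(\tau,b_c)\}+r\big].
$$
The events $\{\pi_c>1/2\}$ are disjoint, so $\sum_cx_c\le1$. Each $x_c$ is at most $x^*=\Phi\{\Phi^{-1}(\tau)+r\}$, and $x^*\ge1/2$ because $q\ge1-\tau$. Thus $(x_c)$ is weakly majorized by $(x^*,1-x^*,0,\dots,0)$.

The function $g(x)=\Phi\{\Phi^{-1}(x)-r\}$ has $g(0)=0$ and $g'(x)=\exp\{r\Phi^{-1}(x)-r^2/2\}$. It is therefore increasing and convex, and
$$
\sum_c\min(\tau,b_c)=\sum_cg(x_c)\le g(x^*)+g(1-x^*)=\tau+\Phi\{-\Phi^{-1}(\tau)-2r\}.
$$

*Part 2.* The union covers $\beta^*$ unless $\mathcal E_{G^*}$ occurs or no run returns $G^*$. The latter event has probability $E(1-\pi_{G^*})^R$. Apply Theorem 2(1) with $g(x)=(1-x)^R$ along subsequences on which $w$ converges. The bound follows because $\pi_w$ is increasing in $w$. ∎

## S7 Proof of Theorem 5

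*Part 1.* We use the reflection behind Buzano's inequality in each omitted coordinate. Average over $\omega$, so that $f=f_J$ is a function of the retained observations. Let $P_j$ integrate out $O_j$, and define on $L^2(O)$ the operator
$$
V_J=\prod_{j\notin J}(2P_j-\mathrm{Id}).
$$
The $P_j$ are commuting orthogonal projections, so $V_J$ is an isometry. It commutes with multiplication by bounded functions of the retained observations. Its average over $J$ is $\prod_jP_j$, which is the full expectation.

Let $\mathcal A=\{\pi\le s\}$ and $\mathcal B=\{\pi\ge t\}$, and assume that both have positive probability. Then
$$
\begin{aligned}
P(\mathcal A)P(\mathcal B)&=E_J\langle1_{\mathcal A},V_J1_{\mathcal B}\rangle\\
&=E_J\big\langle\sqrt f\,1_{\mathcal A},V_J(\sqrt f\,1_{\mathcal B})\big\rangle+E_J\big\langle\sqrt{1-f}\,1_{\mathcal A},V_J(\sqrt{1-f}\,1_{\mathcal B})\big\rangle\\
&\le\sqrt{P(\mathcal A)P(\mathcal B)}\,\big\{\sqrt{xy}+\sqrt{(1-x)(1-y)}\big\},
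\end{aligned}
$$
where $x=E(\pi\mid\mathcal A)\le s$ and $y=E(\pi\mid\mathcal B)\ge t$. The last step is the Cauchy–Schwarz inequality. The expression in braces equals $\cos(\arcsin\sqrt y-\arcsin\sqrt x)$, so it is at most its value at $(s,t)$. This proves part 1.

*Part 2.* Put $b_G=P(\pi_G\ge1-\delta)$, and note that these events are disjoint. Let $G^\circ$ maximize $b_G$, and put $\rho=\sum_{G\ne G^\circ}b_G$. Assign the groupings one at a time to the lighter of two classes. The final masses differ by at most $b_{G^\circ}$, so each is at least $\rho/2$. Part 1, applied to the indicator of the first class, gives $\rho^2/4\le4\delta$.

*Part 3.* Let $O_j\sim\mathrm{Bernoulli}\{k/(2p)\}$, and let $f$ indicate that some retained observation equals one. Then $\pi=1-2^{-\sum_jO_j}$, and $\sum_jO_j$ converges in law to $\mathrm{Poisson}(k/2)$. The limit inferior of the product is therefore at least
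$$
e^{-k/2}\cdot e^{-k/2}\frac{(k/2)^k}{k!}\ge\frac{2^{-k}}{e\sqrt k},
$$
by the bound $k!\le e\sqrt k\,(k/e)^k$. ∎

## S8 Proof of Proposition 2

Let $\beta$ and $\beta'$ be the minimizers for $J\cup\{j\}$ and $J\setminus\{j\}$. Let $Q,Q'\succeq\nu I$ be the matrices of their quadratic terms. Adding the two optimality inequalities cancels the penalty and gives
$$
(Q\beta-Q'\beta'-c_j)^T(\beta-\beta')\le0.
$$
Hence $\nu\|\beta-\beta'\|\le\|(Q-Q')\beta'\|+\|c_j\|$. Eigenvalue truncation is the Frobenius projection onto a closed convex cone, so $\|Q-Q'\|_F\le\|A_j\|_F$. Therefore
$$
\|\beta-\beta'\|\le\frac{M\|A_j\|_F+\|c_j\|}\nu,
$$
and (2) completes the proof. ∎
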